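# The Price of End-to-End Safety in Tuning Target Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A return-conditioned policy rarely earns exactly the returns it is asked for. Wachi et al. bound this mismatch and then tune the target returns online without violating a safety constraint. We determine how far such tuning can go. With $m$ target returns and a $\gamma$-Hölder response, a bounded mismatch can be reduced to any $\zeta>0$ with no unsafe episode, and the optimal number of episodes is $\tilde\Theta(\zeta^{-2-m/\gamma})$. Without the safety requirement it is $\tilde\Theta(\zeta^{-2-(m-1)/\gamma})$, so safety costs exactly one dimension. Our main result is that tolerating a few violations does not recover this loss. For $m\ge3$, an algorithm that uses $o(\zeta^{-2-m/\gamma})$ episodes must run $\Omega(\zeta^{-2-(m-1)/\gamma})$ unsafe ones. Up to a logarithm, this is the entire budget of an algorithm that ignores safety. For $m=2$, we prove a weaker trade-off that is tight at both ends, up to logarithms. The lower bounds hold for randomized algorithms, even in two-step near-deterministic environments where the return-conditioned policy is known exactly.

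## 1 Introduction

Return-conditioned supervised learning (RCSL) gives an operator a simple way to steer an agent. The operator states a target reward return and target safety cost returns, and a policy trained offline tries to deliver them [2]. The actual returns usually differ from the targets. An error in one direction breaks the safety constraint, while an error in the other wastes the safety budget.

Wachi et al. [1] address this issue with Provably Lifetime Safe RL (PLS). Their Theorem 1 states that the map from target returns to actual returns is close to the identity. PLS then models this map with Gaussian processes (GPs) and tunes the targets online, deploying only targets that it has certified as safe. Its guarantee is relative to the targets reachable from a safe seed, and its efficiency is attributed to the low dimension of the target space.

This leaves three questions. The bias in their Theorem 1 does not vanish with more offline data, so can safe tuning remove it? How much of the cost of tuning is due to safety? Since the experiments in [1] show occasional violations, would accepting a small number of them make tuning substantially cheaper?

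**Our contributions.** Let $\varpi$ be the number of episodes needed to evaluate one target to accuracy $\zeta$, and let $M$ be the resolution, per coordinate, needed to approximate the map to that accuracy. Let $N$ count all episodes, $V$ count the unsafe ones, and $\Delta$ be the failure probability. We prove the following bounds on $N$, up to constant factors.

| Safety requirement | Lower bound | Upper bound |
|---|---|---|
| None | $\varpi M^{m-1}$ | $\varpi M^{m-1}\log(M/\Delta)$ |
| $V\le c\varpi M^{m-1}$, $m\ge3$ | $\varpi M^{m}$ | $\varpi M^m\log(M/\Delta)$ |
| No violation | $\varpi M^m\log(M/\Delta)$ | $\varpi M^m\log(M/\Delta)$ |

The last two upper bounds carry an extra factor $\log M$ for maps smoother than Lipschitz. The middle row is our main result. For one reward, one cost and a Lipschitz map, the table says that safety raises the cost of alignment from about $\zeta^{-3}$ to about $\zeta^{-4}$ episodes.

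## 2 Related Work

**Return alignment.** Brandfonbrener et al. [3] bound the mismatch of RCSL in near-deterministic environments, and [1] treats continuous, vector-valued returns. More recent work analyzes constrained problems [4] and improves alignment during training [5]. We study the online cost of removing the mismatch that remains.

**Safe exploration.** PLS builds on SafeOpt [6] and StageOpt [7]. Prajapat et al. [8] obtain bounds that are independent of the discretization by sampling any certified point whose uncertainty is large. Our safe algorithm borrows this rule and its connectedness argument, and uses a version space as in [9]. Lower bounds for safe bandits are known for finitely many arms [10] and for linear models [11].

**Fixed-point computation.** Alignment is a Brouwer fixed-point problem. Hirsch, Papadimitriou and Vavasis [12] introduced lower bounds based on hidden paths. With exact evaluations on a grid of side $M$, the query complexity is $\Theta(M^{m-1})$ for both deterministic [13] and randomized [14] algorithms. These results count all queries. We show that this many queries, multiplied by the full cost of noise, must be *unsafe* unless the algorithm is slower by a factor of order $M$. We know of no earlier trade-off of this kind.

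Deleting an edge of a randomly routed End-of-Line instance is an idea from Göös and Rubinstein [15]. Our routing networks adapt those of [14] and Clos [19]. The new ingredient is a random local rotation of the map, which moves the safe targets without creating any solution.

## 3 Problem Statement

We consider a constrained Markov decision process (CMDP) with $m\ge2$ return coordinates, as in the appendix of [1]. A set $I\subseteq[m]$ with $m\in I$ indexes the safety costs. A pre-trained policy $\pi_z$ takes a target vector $z$, and its *response* $J(z)\in\mathbb R^m$ is its vector of expected returns.

The operator specifies desired returns whose cost coordinates equal the safety thresholds. We translate and rescale so that the desired vector is $0$ and the available targets form $\mathcal Z=[-1,1]^m$. A target is *safe* if $J_i(z)\le0$ for all $i\in I$. It is *aligned* if it is safe and $\|J(z)\|_\infty\le\zeta$.

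**Assumption 1** (Bounded mismatch). $\|J(z)-z\|_\infty\le\varepsilon\le1/3$ for all $z\in\mathcal Z$.

**Assumption 2** (Smoothness). Let $\gamma>0$ and $k=\lceil\gamma\rceil-1$. Each coordinate of $J-\mathrm{id}$ is $k$ times differentiable, and each of its partial derivatives $g$ of order $k$ satisfies $|g(z)-g(z')|\le L\|z-z'\|_\infty^{\gamma-k}$.

Assumption 1 is the kind of guarantee stated in [1, Theorem 1]. The case $\gamma=1$ corresponds to the Lipschitz condition used by PLS. Let $\mathcal J$ be the class of responses satisfying both assumptions.

**Observations.** As in [1], noise is Gaussian: an episode with target $z$ yields an independent draw from $\mathcal N(J(z),\nu^2\mathbb I_m)$.

**Goal.** An algorithm chooses targets adaptively, possibly at random, and halts almost surely with an output.

- It is *correct* if, for every $J\in\mathcal J$, the output is aligned with probability at least $1-\Delta$.
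- It is *lifetime safe* if, for every $J\in\mathcal J$, with probability at least $1-\Delta$ the output is aligned and every deployed target is safe.

Let $N$ and $V$ be the suprema over $\mathcal J$ of its expected numbers of episodes and of episodes with unsafe targets. Define
$$\varpi:=\nu^2/\zeta^2,\qquad M:=\varepsilon\,(L/\zeta)^{1/\gamma}.$$
All constants depend only on $m$ and $\gamma$. Throughout, for a sufficiently large $C_0$ and a sufficiently small $c_0$, we assume
$$L\ge C_0\,\varepsilon^{1-\gamma},\qquad \zeta\le c_0\min\{\varepsilon,\nu\},\qquad \Delta\le1/20. \tag{1}$$
The first condition allows the mismatch to change by order $\varepsilon$ over a distance $\varepsilon$. It implies $M^\gamma\ge C_0\varepsilon/\zeta$, so $M$ is large.

## 4 Preliminaries

### 4.1 Return-Conditioned Supervised Learning

Let $f(z\mid x)$ be the density of the return under a behavior policy $\beta$, given the history $x$. RCSL estimates the policy
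$$\mathrm d\beta_z(a\mid x)=\frac{f(z\mid x,a)}{f(z\mid x)}\,\mathrm d\beta(a\mid x).$$
Assumptions 1–4 of [1] require the following.

- Transitions deviate from a deterministic map with probability at most $\epsilon_s$. One-step returns have density at most $\epsilon_q$ outside a ball of radius $\delta$.
- The coverage $\eta_z=f(z\mid s_1)$ is positive.
- The bound $C_z=\sup_x f(z\mid x)$ is finite.
- Each $f(\cdot\mid x)$ differs from $f(z\mid x)$ by at most $c_z(\delta)$ within distance $2\delta$ of $z$.

### 4.2 Topological Tools

**Browder's theorem [16].** Let $Q\subset\mathbb R^m$ be a closed cube and $F:[t_0,t_1]\times Q\to Q$ be continuous. Then $\{(t,z):F(t,z)=z\}$ contains a connected set that projects onto $[t_0,t_1]$.

**Hopf's theorem [17].** A continuous map of degree zero from the boundary of an $m$-cube to the sphere $\mathbb S^{m-1}$ extends to a continuous map from the cube to the sphere.

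We also use smooth approximation [17]: a continuous sphere-valued map that is smooth near a closed set can be replaced by a smooth sphere-valued map that agrees with it on that set.

### 4.3 Change of Measure

Suppose that two environments give the same observation law outside a set $S$ of targets, and laws within KL divergence $\kappa$ of each other on $S$. By the chain rule (see, e.g., [18]), the transcript laws of a halting algorithm satisfy
$$D_{\mathrm{KL}}(\mathbb P\,\|\,\mathbb P')\le\kappa\,\mathbb E[\text{number of observations taken in }S]. \tag{2}$$

## 5 Theoretical Relations Between Episodes and Violations

We first state the main result.

**Theorem 1** (Trade-off between episodes and violations). *There is a constant $c>0$ such that every correct algorithm satisfies*
$$N+MV\ge c\,\varpi M^m\qquad\text{if } m\ge3,$$
$$N\ge c\,\varpi\max\Big\{M,\ \frac{M^2}{1+V/\varpi}\Big\}\qquad\text{if } m=2.$$
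*In particular, since $V\le N$, we have $N=\Omega(\varpi M^{m-1})$ for every $m\ge2$.*

See Appendices A and B for the proof. Intuitively, the safe targets near the desired returns form thin tubes. For $m\ge3$ there are about $M^{m-1}$ tubes of length $M$, and locating the solution requires inspecting a constant fraction of them. A random rotation hides which points of each tube are safe. An algorithm can learn this by walking in from a neighboring tube, at a cost of $\varpi M$ episodes, or by trial and error, at a cost of $\varpi$ violations.

Forbidding violations altogether costs a further logarithm.

**Theorem 2** (Cost of lifetime safety). *For $m\ge2$, every lifetime safe algorithm satisfies $N\ge c\,\varpi M^m\log(M/\Delta)$.*

See Appendix C for the proof. One might hope that RCSL never produces the hard responses, or that access to the policy and its trajectories would expose them. The next theorem rules out both possibilities.

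**Theorem 3** (Realization by RCSL). *Set $\nu=\varepsilon^2$ in the definition of $\varpi$ and in (1). For every $n_{\mathrm{off}}\ge1$, there is a finite family of two-step CMDPs with a common behavior policy such that:*

1. *Assumptions 1–4 of [1] hold at every $z\in\mathcal Z$, with $\epsilon_s,\epsilon_q,\delta,c_z(\delta)=O(\varepsilon)$ and $\eta_z,C_z=\Theta(1)$.*
2. *The policies $\beta_z$, $z\in\mathcal Z$, are the same throughout the family, and their responses belong to $\mathcal J$.*
3. *Theorems 1 and 2 hold with this family in place of $\mathcal J$, even if the algorithm knows $\beta_z$, receives $n_{\mathrm{off}}$ offline episodes, and observes entire trajectories.*

See Appendix D for the proof.

**Remark 1** (Reward maximization). Suppose that all $m$ coordinates are costs and the reward is their average. The best reward of any safe policy is then $0$, and it is attained because $J$ has a zero by Brouwer's theorem. An aligned target is $\zeta$-optimal among all safe policies, and a safe $(\zeta/m)$-optimal target is aligned. Our rates therefore also govern constrained reward maximization in this setting.

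## 6 Provably Lifetime Safe Alignment

### 6.1 Safe Exploration of Target Returns

Let $\mathcal Z_\varepsilon=[-3\varepsilon,3\varepsilon]^m$, $D=\binom{m+k}{m}$ and $\alpha=\zeta/(21D)$. To *evaluate* a target is to average $\lceil2\nu^2\alpha^{-2}\log(2mT/\Delta)\rceil$ episodes at it, where $T$ is the bound in Lemma 4.

The algorithm maintains the set $\mathcal V$ of responses in $\mathcal J$ that agree with every evaluation to within $\alpha$ in each coordinate. A target is *certified* if it is safe for all members of $\mathcal V$. Its *width* is
$$w(z)=\sup_{J',J''\in\mathcal V}\|J'(z)-J''(z)\|_\infty.$$

**Algorithm 1** (Safe alignment).

1. While some certified $z\in\mathcal Z_\varepsilon$ has $w(z)\ge\zeta/2$, evaluate such a target and update $\mathcal V$.
2. Output a target that is aligned for all members of $\mathcal V$.

If $\mathcal V$ becomes empty, or no target qualifies in Step 2, the algorithm halts with an arbitrary output.

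### 6.2 Theoretical Guarantees on Safety and Alignment

**Theorem 4** (Safe alignment). *Algorithm 1 is lifetime safe. It uses $O(\varpi M^m\log(M/\Delta))$ episodes if $\gamma\le1$, and $O(\varpi M^m\log M\log(M/\Delta))$ episodes if $\gamma>1$.*

No safe seed or reachability condition is needed. By Browder's theorem, Assumption 1 already forces a connected set of safe targets that joins an evidently safe target to an aligned one.

For comparison, we record the noisy, smooth version of the divide-and-conquer method of [12, 13].

**Proposition 1** (Alignment without safety). *Some correct algorithm uses $O(\varpi M^{m-1}\log(M/\Delta))$ episodes.*

See Appendix E for both proofs.

**Remark 2** (A threshold for $m\ge3$). Running Algorithm 1 with failure probability $\Delta M^{-m-1}$ gives $V\le\varpi$. Thus the optimal $N$ is $\tilde\Theta(\varpi M^m)$ for every violation budget from $\varpi$ to a small constant times $\varpi M^{m-1}$. A budget larger by only a logarithmic factor reduces it to $\tilde\Theta(\varpi M^{m-1})$.

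## 7 Conclusion

Safe online tuning can remove the mismatch between target and actual returns, and safety costs one dimension in the sample complexity. With at least three target returns, accepting violations saves at most logarithmic factors until their number approaches the entire cost of unconstrained tuning.

**Limitations.** For $m=2$, we do not know whether Theorem 1 is tight between its two ends. Logarithmic gaps remain except for lifetime safety with $\gamma\le1$. Our bounds are worst-case bounds for fixed dimension and finite smoothness, so they do not contradict the guarantees of [1] under a GP prior. We make no claim about the computational efficiency of Algorithm 1.

# Appendix

## A Preliminaries of the Lower Bounds

Write $x=(x',x_m)\in\mathbb R^{m-1}\times\mathbb R$, and let $|\cdot|$ be the Euclidean norm. For a large constant $C_1$, set
$$h=(C_1\zeta/L)^{1/\gamma},\qquad \bar M=\lfloor\varepsilon/(4h)\rfloor-2=\Theta(M).$$
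A *cell* is a half-open unit cube centered at a point of $\mathbb Z^m$, and we identify it with its center. The cell of a target $z$ is the one containing $z/h$. The *box* is $\{-\bar M,\dots,\bar M\}^m$.

**Definition 1** (Wiring). A wiring $W$ is a set of directed edges between face-adjacent cells, at most one per face, each with a sign $\pm$. It consists of edges within the box together with the *ray* of positive edges $(j-1)e_m\to je_m$, $j\le-\bar M$. The *type* of a cell lists its incident edges with their directions and signs. A cell is *balanced* if its in-degree equals its out-degree, and *pure* if all its edges have the same sign.

We will associate a response $J^W$ with each wiring. Call $z$ *hot* for $W$ if $J^W_m(z)\ge2\zeta$. Hot targets are unsafe.

**Lemma 1** (Embedding). *There are maps $J^W$ satisfying Assumptions 1 and 2 on all of $\mathbb R^m$, and a fixed map $B$ with $\|B-\mathrm{id}\|_\infty\le\varepsilon/2$, with the following properties.*

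*(a) $|J^W-B|\le C\zeta$, and $J^W(z)$ depends on $W$ only through the type of the cell of $z$.*

*(b) If the cell of $z$ is balanced, then $\|J^W(z)\|_\infty\ge2\zeta$.*

*(c) Suppose that the cell of $z$ lies in the box and is pure in $W$, and that $W'$ has the same edges there with opposite signs. Then $z$ is hot for $W$ or for $W'$. In particular, all targets in an edgeless cell of the box are hot.*

*Proof.* **Step 1: edges.** Take a smooth nondecreasing $\vartheta$ that equals $0$ on $[0,1/16]$ and $\pi$ on $[1/8,\infty)$. Define
$$P(y)=\big(\sin\vartheta(|y|)\,y/|y|,\ -\cos\vartheta(|y|)\big)\in\mathbb S^{m-1},\qquad y\in\mathbb R^{m-1}.$$
This map equals $-e_m$ for $|y|\le1/16$, equals $e_m$ for $|y|\ge1/8$, and has degree $\pm1$.

For each edge direction $e$, fix $O_e\in SO(m)$ with $O_ee=e_m$, taking $O_{e_m}$ to be the identity. We define a map $\Psi$ first on the shell $1/4\le\|x-c\|_\infty\le1/2$ of each cell $c$. Within distance $1/8$ of an incident edge of direction $e$, let $\Psi(x)=P\big((O_e(x-c))'\big)$. On the rest of the shell, let $\Psi=e_m$. These definitions agree smoothly across faces.

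Consider the inner boundary of the shell. The rotation $O_e$ sends the outward normal to $e_m$ at an outgoing edge and to $-e_m$ at an incoming edge. Hence $\Psi$ has degree $\pm(\text{out-degree}-\text{in-degree})$ there.

In a balanced cell, Hopf's theorem and smooth approximation give a smooth sphere-valued map on the cell that agrees with $\Psi$ within distance $1/8$ of its boundary. We choose the constant $e_m$ in edgeless cells, and $P(x'-c')$ in cells whose only edges pass straight upward. In an unbalanced cell, we multiply the shell map by a smooth cutoff that equals $1$ within distance $1/8$ of the boundary and vanishes near the inner cube. We make one choice for each of the finitely many edge patterns. Thus $|\Psi|\le1$, and its derivatives of each order are bounded independently of $W$.

**Step 2: signs.** For each edge $a$, take a smooth bump $\chi_a$ with values in $[0,1]$, supported in the interior of the union of its two cells, and equal to $1$ at distance at least $1/8$ from the boundary of that union. We use translates of finitely many bumps. Let $R_\theta$ be rotation by $\theta$ in the plane spanned by $e_1$ and $e_m$, and set
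$$\chi=1-\prod_{a\text{ negative}}(1-\chi_a),\qquad \Psi^W(x)=R_{\pi\chi(x)}\Psi(x).$$
If all edges at a cell are positive, then $\chi=0$ on it. If all are negative, then $\chi=1$ at every point of the cell where $\Psi\ne e_m$. Indeed, such a point is either at least $1/8$ from the cell boundary or within $1/8$ of an incident edge. In the situation of (c), therefore, either $\Psi(x)=e_m$ or the two maps have opposite last coordinates. In both cases,
$$\max\{\Psi_m^W(x),\Psi_m^{W'}(x)\}\ge0. \tag{3}$$

**Step 3: joining to the identity.** Fix a smooth odd $\phi$ that vanishes on $[0,1/4]$, equals the identity on $[1/2,\infty)$, and satisfies $0\le\phi(t)\le t$ for $t\ge0$. Put $B_i(z)=\varepsilon\phi(z_i/\varepsilon)$. Let $\psi:\mathbb R\to[0,1]$ be a translate of a fixed smooth step, equal to $1$ below $-\bar M-2$ and to $0$ above $-\bar M-1$. With $A=34\sqrt m$ and $x=z/h$, define
$$J^W(z)=B(z)+A\zeta\Big(\Psi^W(x)+\tfrac12e_m+\psi(x_m)\frac{(x',0)}{\sqrt{1+|x'|^2}}\Big).$$
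Property (a) is immediate. We have $\|J^W-\mathrm{id}\|_\infty\le\varepsilon/2+3A\zeta\le\varepsilon$. The Hölder constant of $J^W-\mathrm{id}$ is at most $C\varepsilon^{1-\gamma}+C\zeta h^{-\gamma}\le L$. On cells of the box, $B$ and $\psi$ vanish, so (3) gives (c).

For (b), it suffices to show $|J^W(z)|\ge A\zeta/17$. There are three cases.

- Suppose $\|x\|_\infty\le\bar M+1$. Then $B$ and $\psi$ vanish and $|\Psi^W|=1$, so $|J^W|\ge A\zeta/2$.
- Suppose $\|x\|_\infty>\bar M+1$ and $x_m\ge-\bar M-1$. The cell is edgeless and $B_m\ge0$, so $J^W_m\ge3A\zeta/2$.
- Suppose $x_m<-\bar M-1$. Then $\Psi^W(x)=P(x')$. For $i<m$, every term of $J_i^W$ vanishes or has the sign of $x_i$. If $x_m\ge-\bar M-2$, then $B_m=0$ and $|J^W|\ge A\zeta|P(x')+e_m/2|\ge A\zeta/2$. Otherwise $\psi=1$ and $B_m\le0$. Then $|x'|\le1/16$ gives $J_m^W\le-A\zeta/2$, and $|x'|>1/16$ gives $|(J^W)'|\ge A\zeta/17$. ∎

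**The search game.** A *solver* queries points of $\mathbb R^m$ while facing an unknown wiring. The law of an answer depends only on the point and the type of its cell. Any two such laws at the same point have KL divergence at most $\kappa=C/\varpi$. On every wiring, the solver halts almost surely and, with probability at least $1-2\Delta\ge0.9$, outputs a point in an unbalanced cell. It is *cautious* if, with probability at least $1-2\Delta$, it does so and neither a query nor its output is hot.

By Lemma 1, a correct algorithm is a solver that makes, in expectation, at most $N$ queries and at most $V$ hot queries. A lifetime safe algorithm is a cautious solver. We prove the lower bounds for solvers. The slack from $\Delta$ to $2\Delta$ is used only in Appendix D.

## B Proof of Theorem 1

### B.1 Routing networks

**Definition 2** (Network). A $(K,\ell)$-network has distinguished cells in the box, called *hubs*. They include *terminals* $1,\dots,K$ and one auxiliary hub. A *link* is a directed path in the box between two hubs, possibly equal, with at least $\ell$ interior cells, all distinct and none a hub. The *feed* extends the ray to the auxiliary hub and then follows one link to terminal $1$.

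For each origin $u\in[K]$ and destination $v\in[K]\setminus\{1\}$, the network specifies the same number $\Lambda\ge1$ of *routes*. A route is a concatenation of links from $u$ to $v$, possibly just the hub $u$ when $u=v$, and it avoids the feed except at terminal $1$. A set of routes is *compatible* if their origins are distinct, their destinations are distinct, and their links have disjoint interiors. We require:

- **(N1)** Each hub lies on at most two routes of a compatible set.
- **(N2)** If a compatible set uses neither the origin $u$ nor the destination $v$, then at least $\Lambda/2$ of the routes from $u$ to $v$ can be added to it.

**Lemma 2** (Existence of networks). *For $m=2$ and every integer $2\le K\le\bar M/100$, there is a network with $\ell=\Omega(M^2/K^2)$. For $m\ge3$, there is a network with $K=\Theta(M^{m-1})$ and $\ell=\Theta(M)$.*

*Proof.* **The case $m=2$.** Let $r=\lfloor\bar M/(K+1)\rfloor$. Place hub $(i,j)\in[K]^2$ at $(r(i-1),rj)$ and the auxiliary hub at the origin. Terminal $u$ is hub $(u,u)$. Join neighboring hubs by segments. Replace the middle of each segment by a zigzag through $\Omega(r^2)$ cells of the square of side $r/4$ around its midpoint. These squares are disjoint.

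The unique route from $u$ to $v$ follows column $u$ to $(u,v)$ and then row $v$ to $(v,v)$. Column $u$ is used only by a route from $u$, and row $v$ only by a route to $v$. This gives (N1) and (N2).

**The case $m\ge3$.** Let $d=m-1$, $q=\lfloor\bar M/(30d)\rfloor$ and $Q=5q+1$. Call the last coordinate the height. The terminals are $(4u,0)$ for $u\in\{0,\dots,q-1\}^d$, with terminal $1$ at the origin. The only other hub is the auxiliary hub $-\bar Me_m$, and the feed runs straight upward.

A route from $u$ to $v$ is a single link with a label $y\in\{0,\dots,5q-1\}^d$. It passes through the cells $(4p^j,jQ)$ for $0\le j\le2d$, where
$$p^i=(y_1,\dots,y_i,u_{i+1},\dots,u_d),\qquad p^{2d-i}=(y_1,\dots,y_i,v_{i+1},\dots,v_d)\qquad(0\le i\le d).$$
Each stage takes a position $p$ to a position $p'$ by changing at most one coordinate $i$, which depends only on the stage. Fix $i'\in[d]\setminus\{i\}$ for that stage. The route then

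1. climbs by $p_i+1$;
2. steps by $e_{i'}$ and moves parallel to $e_i$ to the horizontal location $4p'+e_{i'}$;
3. steps by $e_{i'}$ again and climbs to the top of the stage;
4. takes two steps by $-e_{i'}$.

After the last stage, it moves to $4v-\mathbf 1$ in $d$ steps, descends to height $0$, and moves to $4v$ in $d$ steps. All of this fits in the box, and we may take $K=q^d$ and $\ell=q$.

We claim that two routes are compatible exactly when their positions $p^j$ differ for every $j$. Necessity is clear. For sufficiency, consider one stage. If the two positions differ in a coordinate other than $i$, the spacing by $4$ separates the routes. Otherwise, the first climbs use different columns at offset $0$ in direction $e_{i'}$. The horizontal moves use different heights at offset $1$, and the second climbs use different columns at offset $2$. The final steps have different $i$-th coordinates and lie above all first climbs and horizontal moves.

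It remains to check the return paths. A cell used in a stage has at most one horizontal coordinate congruent to $3$ modulo $4$, and none if its height is a multiple of $Q$. A descending column has $d\ge2$ such coordinates. The cells joining it to $4v$ have at least one, and lie at heights $0$ and $2dQ$. So return paths avoid the stages, and those for different destinations avoid each other. This proves the claim.

Property (N1) is clear. For (N2), choose $y$ uniformly. A collision at index $i\in[d]$ requires an existing route whose origin agrees with $u$ in the last $d-i$ coordinates. There are at most $q^i$ such routes, and each collides with probability $(5q)^{-i}$. The same bound holds at index $2d-i$. The total collision probability is at most $2\sum_{i=1}^d5^{-i}<1/2$. ∎

### B.2 The cost of inspecting a route

**Lemma 3** (Walking or violating). *Suppose that a $(K,\ell)$-network exists with $K\ge2$. If a solver makes, in expectation on every wiring, at most $N$ queries and at most $V$ hot queries, then $N/\ell+V\ge c\varpi K$.*

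*Proof.* **The random wiring.** Draw uniformly a compatible set $\mathcal R$ of $K-1$ routes. Such sets exist by (N2). Let $t$ be the terminal that is not an origin. In the union of these routes and the feed, $t$ is the only unbalanced cell.

Give the auxiliary hub, and the feed before it, the sign $+$. Give the other hubs independent uniform signs. On each link in use, choose an independent uniform interior cell, called its *cut*. Edges before the cut take the sign of the link's first hub, and edges after it take the sign of its last hub. Call the resulting wiring $W$.

For the analysis, draw a uniform route $\rho\in\mathcal R$, and let $\mathcal H$ be its set of hubs. Call a link in use *adjacent* if it has an end in $\mathcal H$. Define three sets of cells:

- $U$ consists of $\mathcal H$ and the interiors of all adjacent links.
- $S\subseteq U$ consists of $\mathcal H$ and, on each adjacent link, the cells from each end in $\mathcal H$ up to and including the cut.
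- $X\subseteq S$ consists of the cuts of the adjacent links.

By (N1), a given cell lies in $U$ for at most four choices of $\rho$. The run on $W$ does not depend on this choice, so
$$\mathbb E[\text{queries in }U]\le\frac{4N}{K-1},\qquad \mathbb E[\text{hot queries in }S]\le\frac{4V}{K-1}. \tag{4}$$

**Three comparisons.** Each of the following wirings has the same cell types as $W$ outside $S$.

- $W^{\mathrm{del}}$ deletes the route $\rho$.
- $W^{\mathrm{flat}}$ gives each adjacent link a single sign: that of its end outside $\mathcal H$ if there is one, and $+$ otherwise.
- $W^{\mathrm{flip}}$ is obtained by negating the signs of the hubs in $\mathcal H$.

Let $n=\lceil1/(5000\kappa)\rceil=\Theta(\varpi)$ and $n'=\lfloor n\ell/100\rfloor$. By (1), $n\ge100$, so $n'\ge n\ell/200$. *Interrupt* a run as soon as it chooses its $n$-th query in $S$ or its $n'$-th query in $U$, before that query is answered.

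Condition on all random choices in the construction. At most $n-1$ answers come from $S$. By (2) and Pinsker's inequality, the truncated transcript under $W$ is within total variation $0.01$ of that under each comparison wiring. Below, events refer to truncated runs, and probabilities also average over the construction.

**Step 1: the run is often interrupted.** Given $\mathcal R\setminus\{\rho\}$, two origins and one destination are unused, and $\rho$ is uniform among the routes that can be added. By (N2), each of the two origins accounts for between $\Lambda/2$ and $\Lambda$ of these routes. Each therefore equals $t$ with conditional probability at most $2/3$. The signs of $W^{\mathrm{del}}$ are conditionally independent of $\rho$.

Hence a run on $W^{\mathrm{del}}$ outputs a point in $t$ with probability at most $2/3$. A run on $W$ does so without interruption with probability at most $2/3+0.01$. The full run on $W$ succeeds with probability at least $0.9$, so it is interrupted with probability at least $0.22$.

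**Step 2: few queries find the cuts.** Condition on all choices except the cuts of adjacent links. This determines $W^{\mathrm{flat}}$ and $U$. The first $n'$ queries in $U$ of the full run on $W^{\mathrm{flat}}$ are then independent of $X$, and each lies in $X$ with probability at most $1/\ell$. They include all queries in $X$ of the truncated run. By Markov's inequality and the total variation bound,
$$\mathbb P_W(\text{at least }n/2\text{ queries in }X)\le\frac{2n'}{n\ell}+0.01\le0.03.$$
Together with Step 1, this shows that at least one of the following holds:
$$\mathbb P_W(n'\text{ queries in }U)\ge0.09, \tag{5}$$
$$\mathbb P_W(\text{at least }n/2\text{ queries in }S\setminus X)\ge0.10. \tag{6}$$
If (5) holds, then (4) gives $N=\Omega(n\ell K)$, and we are done.

**Step 3: the other queries are often hot.** Suppose (6) holds. Every cell of $S\setminus X$ is pure and has its signs reversed in $W^{\mathrm{flip}}$. By Lemma 1(c), each query there is hot for $W$ or for $W^{\mathrm{flip}}$.

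Let $E$ be the event that at least $n/4$ queries in $S$ are hot for $W$, and define $E'$ likewise for $W^{\mathrm{flip}}$. Then $\mathbb P_W(E)+\mathbb P_W(E')\ge0.10$. Negating the signs on $\mathcal H$ preserves the law of the construction and leaves $S$ and $U$ unchanged. Therefore
$$\mathbb P_W(E')\le\mathbb P_{W^{\mathrm{flip}}}(E')+0.01=\mathbb P_W(E)+0.01.$$
Thus $\mathbb P_W(E)\ge0.045$, and (4) gives $V=\Omega(nK)$. ∎

### B.3 Completing the proof

For $m\ge3$, Lemmas 2 and 3 give $N/M+V=\Omega(\varpi M^{m-1})$, as claimed.

For $m=2$, they give, for some constant $c'>0$,
$$K^2N/M^2+V\ge c'\varpi K\qquad(2\le K\le\bar M/100).$$
Taking the largest $K$ and using $V\le N$ yields $N=\Omega(\varpi M)$. Now let $K^*=\lceil2V/(c'\varpi)\rceil+2$. If $K^*\le\bar M/100$, then $N\ge c'\varpi M^2/(2K^*)$, which is the remaining bound. Otherwise $1+V/\varpi=\Omega(M)$, and that bound follows from $N=\Omega(\varpi M)$. ∎

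## C Proof of Theorem 2

Fix a cautious solver, and call its queries and its output *visits*. Extend the ray by a simple zigzag path $c_0=-\bar Me_m,c_1,\dots,c_{3K+1}$ in the box, with $K=\Theta(M^m)$. For $j\in[K]$, let *block* $j$ be $\{c_{3j-2},c_{3j-1},c_{3j}\}$. Give both edges at $c_{3j-1}$ the sign $\omega_j$, where the $\omega_j$ are independent and uniform. All other edges are positive. The only unbalanced cell is $c_{3K+1}$.

**Blocks are rarely skipped.** Fix the signs. Consider the event that the solver visits $\{c_i:i\ge3j-1\}$ and that its first such visit is not to $c_{3j-1}$. Deleting all edges after $c_{3j-1}$ changes only the types of these cells, so it does not change the probability of this event. After the deletion, that first visit is to an edgeless cell and is hot. The event therefore has probability at most $2\Delta$. Consequently, with probability at least $1-4\Delta\ge4/5$, the solver visits $c_{3j-1}$ and makes no hot visit.

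**Each sign must be tested.** Let $E_j$ be the event that some visit to $c_{3j-1}$ would be hot if $\omega_j=-$, and no earlier visit outside block $j$ is hot. This event is determined by the transcript and the other signs. The previous paragraph and Lemma 1(c) give $\mathbb P(E_j\mid\omega_j=+)\ge4/5$.

When $\omega_j=-$, the event $E_j$ implies that the first hot visit lies in block $j$. These outcomes are disjoint for different $j$. Hence $p_j=\mathbb P(E_j\mid\omega_j=-)$ satisfies $\sum_jp_j\le4\Delta$.

Let $N_j$ count the queries in block $j$. By (2) and data processing,
$$2\kappa\,\mathbb E N_j\ge\kappa\,\mathbb E[N_j\mid\omega_j=+]\ge\tfrac45\log(1/p_j)-\log2.$$
Summing over $j$ and applying Jensen's inequality gives
$$2\kappa N\ge K\Big(\tfrac45\log\frac{K}{4\Delta}-\log2\Big).$$
Since $\kappa=C/\varpi$ and $K=\Theta(M^m)$, the theorem follows. ∎

## D Proof of Theorem 3

We build one CMDP for each wiring $W$. The first step pays $0$, and the second pays $\frac12\mathbf 1+Y/40\in[0,1]^m$. Targets and responses are expressed in the units of $Y$.

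Choose $0<\tau\le\varepsilon$ so small that every $J^W$ varies by at most $\zeta/4$ over distance $2\tau$, both measured in the sup norm. Then choose $\lambda,p\in(0,1/2]$ with
$$\max\{\lambda,p\}\,(20/\tau)^m\le\varepsilon,\qquad p\le1/(2n_{\mathrm{off}}).$$
Let $\xi$ be independent noise, uniform on $[-\tau,\tau]^m$.

**Environment.** Put $\varrho=\varepsilon/(1-\lambda)$. The first step leads to a state $s^0$ with probability $1-\varrho$, and to each of $s^+$ and $s^-$ with probability $\varrho/2$. A second-step action is a vector $a\in[-3,3]^m$ together with a decision whether to *gamble*.

- In $s^0$, it pays $Y=a+\xi$.
- In $s^\pm$ without a gamble, it pays $Y=a\pm10e_1+\xi$.
- In $s^\pm$ with a gamble, it pays $Y=a+\xi$ with probability $\lambda$. Otherwise it pays
$$Y=a\pm10e_1+\frac{B(a)-a}{\varepsilon}+\varepsilon\sigma+\xi.$$

Here $\sigma\in\{-1,1\}^m$ has independent coordinates and mean $(J^W(a)-B(a))/\varepsilon^2$. By Lemma 1(a) and $\zeta\le c_0\varepsilon^2$, this mean lies in $[-1/2,1/2]^m$.

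The behavior policy gambles with probability $p$. Independently, it draws $a$ from a fixed Lipschitz density on $\mathbb R^m$ that is supported on $[-3,3]^m$ and is a positive constant on $[-2,2]^m$.

**Item 1.** Near-determinism holds with $\epsilon_s=\varrho\le2\varepsilon$, $\delta=(\varepsilon+\tau)/40$ and $\epsilon_q=\lambda(20/\tau)^m\le\varepsilon$. At every state, the density of the remaining return is the sum of a function with bounded size and Lipschitz constant and a contribution from gambles. The latter is at most $p(20/\tau)^m\le\varepsilon$. Thus $C_z=O(1)$ and $c_z(\delta)=O(\varepsilon)$. The state $s^0$ gives $\eta_z=\Omega(1)$.

**Item 2.** An outcome shifted by $\pm10e_1$ never lies in $\mathcal Z$. So for $z\in\mathcal Z$, the policy $\beta_z$ draws $a$ uniformly from $z+[-\tau,\tau]^m$ and always gambles in $s^\pm$. It does not depend on $W$. A gamble is lost with total probability $\varrho(1-\lambda)=\varepsilon$, and the two shifts cancel in expectation. The response is therefore
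$$\bar J^W(z)=\mathbb E\Big[a+\varepsilon\Big(\frac{B(a)-a}{\varepsilon}+\frac{J^W(a)-B(a)}{\varepsilon}\Big)\Big]=\mathbb E\,J^W(z+\xi).$$
Averaging over centered translations preserves Assumptions 1 and 2, so $\bar J^W\in\mathcal J$.

**Item 3.** Consider the search game in which a query at $a$ returns $\sigma$. Its law depends only on $a$ and the cell type. Any two such laws have KL divergence $O(\zeta^2/\varepsilon^4)=O(1/\varpi)$. An entire episode of $\beta_z$ can be simulated by drawing $a$, querying it once, and sampling the remaining variables.

By the choice of $\tau$, if $a$ is hot then $z$ is unsafe for $\bar J^W$. If an output $\hat z$ is aligned for $\bar J^W$, then $\|J^W(\hat z)\|_\infty<2\zeta$. Such an output lies in an unbalanced cell and is not hot.

The offline data contain no gamble with probability at least $1/2$. Conditioned on this event, their law does not depend on $W$, so the simulation can generate them. The conditioning at most doubles the failure probability and the expected counts. Thus a correct algorithm yields a solver, and a lifetime safe algorithm yields a cautious solver. Appendices B and C now apply. ∎

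## E Proofs of Theorem 4 and Proposition 1

The first lemma uses the determinant argument behind barycentric spanners [20].

**Lemma 4** (Number of evaluations). *Algorithm 1 always makes at most $T$ evaluations, where $T=CM^m$ if $\gamma\le1$ and $T=CM^m\log M$ otherwise.*

*Proof.* Partition $\mathcal Z_\varepsilon$ into $O(M^m)$ cubes of side at most $c(\alpha/L)^{1/\gamma}$. For a small enough $c$, each coordinate of the difference of two members of $\mathcal J$ is within $\alpha$ of its degree-$k$ Taylor polynomial on each cube.

Let $z_1,\dots,z_r$ be successive targets evaluated in one cube. When $z_j$ is chosen, some coordinate of the difference of two members of $\mathcal V$ has absolute value at least $\zeta/3=7D\alpha$ at $z_j$. Its absolute value is at most $2\alpha$ at earlier targets and at most $2\varepsilon$ everywhere. Its Taylor polynomial $g_j$ thus satisfies
$$|g_j(z_j)|\ge6D\alpha,\qquad |g_j(z_i)|\le3\alpha\ \ (i<j),\qquad |g_j|\le3\varepsilon\text{ on the cube}. \tag{7}$$
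If $\gamma\le1$, then $g_j$ is constant, and so $r\le1$.

Otherwise, write $g_j=\langle\theta_j,\varphi(\cdot)\rangle$, where $\varphi(z)\in[-1,1]^D$ lists the monomials in coordinates rescaled to the cube. Equivalence of norms gives $\|\theta_j\|_\infty\le C\varepsilon$. Put $b=3\alpha/(C\varepsilon)\le1$. Let $v_j$ be the largest absolute determinant of $D$ vectors chosen from
$$be_1,\dots,be_D,\ \varphi(z_1),\dots,\varphi(z_{j-1}).$$
Each of these vectors has inner product at most $3\alpha$ in absolute value with $\theta_j$.

If $v_{j+1}<2v_j$, Cramer's rule expresses $\varphi(z_j)$ in a maximizing basis with coefficients smaller than $2$ in absolute value. Then $|g_j(z_j)|<6D\alpha$, contradicting (7). Hence $2^rb^D\le v_{r+1}\le D^{D/2}$, which gives $r=O(\log(\varepsilon/\zeta))=O(\log M)$. ∎

### E.1 Proof of Theorem 4

Lemma 4 gives the episode bound. By a Gaussian tail bound and a union bound, all evaluations are accurate to within $\alpha$ with probability at least $1-\Delta$. On this event $J\in\mathcal V$ throughout, so every deployed target is safe. It remains to show that some target qualifies in Step 2.

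By Assumption 1, $F(t,z)=z-J(z)-t\mathbf 1$ maps $[\zeta/2,2\varepsilon]\times\mathcal Z_\varepsilon$ into $\mathcal Z_\varepsilon$. Its fixed points satisfy $J(z)=-t\mathbf 1$. Browder's theorem therefore gives a connected set $\Gamma\subseteq\mathcal Z_\varepsilon$ on which every coordinate of $J$ is at most $-\zeta/2$. This set contains points $z^0$ and $z^1$ with
$$J(z^0)=-2\varepsilon\mathbf 1,\qquad J(z^1)=-\tfrac\zeta2\mathbf 1.$$

Every coordinate of $z^0$ is at most $-\varepsilon$, so $z^0$ is safe for all of $\mathcal J$. When the loop ends, we thus have $w(z^0)<\zeta/2$. No point of $\Gamma$ can then have width exactly $\zeta/2$, since it would be certified and the loop would continue.

The class $\mathcal J$ is equicontinuous, so $w$ is continuous. By connectedness, $w<\zeta/2$ on all of $\Gamma$. In particular, every $J'\in\mathcal V$ has $J'(z^1)\in[-\zeta,0]^m$, so $z^1$ qualifies. ∎

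### E.2 Proof of Proposition 1

Divide $\mathcal Z_\varepsilon$ into a dyadic grid with $\Theta(M)$ cubes per side. Place $k+2$ equally spaced nodes along each side of each cube, including the endpoints, and form their tensor-product grid. Imagine that each node has an estimate of $J$, drawn in advance from $C\varpi\log(M/\Delta)$ episodes. The algorithm pays only for the estimates it reads.

Let $\hat J$ be the piecewise tensor-product Lagrange interpolant of these estimates. It is continuous, and its values on a face depend only on the nodes in that face. Interpolation has bounded operator norm and reproduces both the identity and all polynomials of degree $k$. For suitable constants, Taylor's theorem and a union bound give $\|\hat J-J\|_\infty\le\zeta/2$ with probability at least $1-\Delta$.

On this event, every zero of $G=\hat J+\frac\zeta2\mathbf 1$ is aligned. Moreover, $\|G-\mathrm{id}\|_\infty\le\varepsilon+\zeta<3\varepsilon$, so $G$ has degree one on $\mathcal Z_\varepsilon$.

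Starting from $\mathcal Z_\varepsilon$, split the current cube into $2^m$ subcubes and read the nodes on their boundaries. If $G$ vanishes on one of these boundaries, output such a zero. Otherwise, additivity of the degree gives a subcube of nonzero degree, and we recurse into it. On reaching a single grid cube, read all its nodes and output a zero of $G$ in it. If any step is impossible, halt with an arbitrary output.

The number of nodes read is $\sum_{j\ge0}O\big((M/2^j)^{m-1}\big)=O(M^{m-1})$, which gives the stated bound. ∎
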